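# Exact Worst-Case Hellinger Rates for the NPMLE Based on Multivariate Current Status Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider current status data on $d\ge2$ lifetimes split into $p$ blocks of sizes $d_1,\dots,d_p$. Each block has one censoring time, and censoring is independent of the lifetimes. With no condition on the lifetime or censoring distribution, the nonparametric maximum likelihood estimator (NPMLE) is shown to converge in Hellinger distance at the rate $(\ell_n/n)^{1/4}$, which is minimax up to a constant. Here $\ell_n=1$ if $\sum_r\min(d_r,2)\le3$, $\ell_n=\log n$ if $p\ge4$, and $\ell_n=\log\log n$ otherwise. Two faster rates are obtained up to logarithmic factors. If $p=d$ and the censoring density is bounded, the rate is $n^{-d/(4d-2)}$, with a matching minimax exponent. If the lifetime density is bounded away from zero and infinity on a cube supporting it, the rate is $n^{-1/3}$ for all blocks and all censoring distributions.

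**Keywords and Phrases:** Convergence Rate, Current Status, Discrepancy, Hellinger Distance, Minimax Risk, Nonparametric Maximum Likelihood Estimation.

**AMS Classification:** 62G20; 62N01; 62H12.

## 1 Introduction

In a current status study, each lifetime is only known to fall before or after an inspection time. For one lifetime, the NPMLE has Hellinger rate $n^{-1/3}$ whatever the underlying distributions (van de Geer, 1993; see also Groeneboom and Wellner, 1992). For several lifetimes, Yu, Yu and Wong (2006) proved consistency, and Jewell, van der Laan and Lei (2005) studied two lifetimes inspected together.

Deng (2009, Theorem 4.2) allowed arbitrary blocks of lifetimes to share an inspection time. He assumed a bounded censoring density and a lifetime density bounded away from zero and infinity. Up to logarithms, he obtained the Hellinger rate $n^{-e}$, where

$$e=\frac{(1+\alpha)(1+d)}{2(1+\alpha+d+3\alpha d)}\tag{1.1}$$

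and $\alpha$ is the largest block size. For separate inspection times, Gao and Wellner (2013) improved this to $n^{-1/3}(\log n)^{(5d-4)/6}$, assuming that both densities are bounded above and below. These conditions exclude many dependent models. Deng treated one family of copulas separately and left the case of a general joint distribution open.

This paper determines the worst-case rate for general distributions, up to constants, for every block structure. The answer is $n^{-1/4}$ times $1$, $(\log\log n)^{1/4}$ or $(\log n)^{1/4}$, and the NPMLE attains it in each case. We also show that either of Deng's two density conditions can be deleted while improving his exponent: the censoring condition always, and the lifetime condition when $\alpha=1$.

The factors $1$, $\log\log$ and $\log$ are familiar from the sizes of $\varepsilon$-nets for, respectively, octants in $\mathbb R^3$, boxes in dimensions two and three, and orthants in $\mathbb R^4$. See Matoušek, Seidel and Welzl (1990), Aronov, Ezra and Sharir (2010) and Pach and Tardos (2013). We borrow the splitting of boxes from the second of these papers and the dyadic configurations from the third.

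Section 2 fixes the notation, and Section 3 gives a basic inequality for the NPMLE. The rates are stated in Section 4 and discussed in Section 5. The Appendix contains the proofs.

## 2 Notation and Assumptions

Let $X$ have distribution $F_0$ on $[0,1]^d$, where $d\ge2$. Let $C$ be independent of $X$, with distribution $G$ on $[0,1]^p$. Bounded support costs nothing, since time may be transformed monotonically. We identify distribution functions with measures.

Partition $\{1,\dots,d\}$ into blocks $D_1,\dots,D_p$ of sizes $d_1,\dots,d_p$, and let $r(j)$ be the block containing $j$. Put

$$\alpha=\max_r d_r,\qquad s=\sum_{r=1}^p\min(d_r,2).$$

The data are independent copies $Y_i=(C_i,\Lambda_i)$, $i\le n$, of $(C,\Lambda)$, where $\Lambda=\{j:X_j<C_{r(j)}\}$. Their law is $P$ and their empirical measure is $P_n$.

For $D\subset\{1,\dots,d\}$ define

$$B_D(x)=\prod_{r=1}^p\Big(\max_{j\in D\cap D_r}x_j,\ \min_{j\in D_r\setminus D}x_j\Big],\qquad \phi_F(c,D)=F\{x:c\in B_D(x)\},$$

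with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. The box $B_D(x)$ is defined by at most $s$ one-sided constraints. The function $\phi_F$ is the density of an observation with respect to $\mu=G\times{}$counting measure. We write $\phi_0=\phi_{F_0}$ and

$$h^2(F)=\tfrac12\int(\sqrt{\phi_F}-\sqrt{\phi_0})^2d\mu .$$

If $U_F(c)$ is the sum of $\phi_F(c,D)$ over a fixed family of sets $D$, the triangle inequality gives

$$\int(\sqrt{U_F}-\sqrt{U_{F_0}})^2dG\le2h^2(F),\qquad \int_EU_F\,dG\le2\int_EU_{F_0}\,dG+4h^2(F)\tag{2.1}$$

for every Borel set $E$.

The following are Deng's density conditions. They are assumed only where stated.

**(S1)** $G$ has a Lebesgue density bounded by $b$.

**(S2)** $F_0$ has a Lebesgue density lying between $1/b$ and $b$ on $[0,1]^d$.

The constants $K$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$, and on $b$ when it is present. Throughout, $n$ exceeds such a constant.

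## 3 NPMLE of $F(x)$

As $x$ varies, the vector $(1\{C_i\in B_{\Lambda_i}(x)\})_{i\le n}$ takes at most $(n+1)^d$ values. The likelihood $\prod_i\phi_F(Y_i)$ is a continuous function on their convex hull, so it has a maximizer among all distributions $F$. Let $\hat F_n$ be any measurable choice. Uniqueness is not needed.

As in van de Geer (1993, 1996), we exploit convexity. Differentiating the log likelihood from $\hat F_n$ towards $F_0$ gives $P_n(\phi_0/\phi_{\hat F_n})\le1$. Define

$$\psi(u)=1-\tfrac14(3-u)_+^2\quad(u\ge0),\qquad \psi_F=\psi(\phi_F/\phi_0).$$

Since $u(3-u)^2\le4$ on $[0,3]$, we have $\psi(u)\ge1-1/u$. Hence $P_n\psi_{\hat F_n}\ge0$.

The function $\omega(u)=u-1-\psi(u)$ equals $(u-1)^2/4$ for $u\le3$ and $u-2$ for $u\ge3$. It follows that $(\sqrt u-1)^2\le4\omega(u)$ and $\psi^2(u)\le7\omega(u)$. Moreover,

$$-P\psi_F=P\omega(\phi_F/\phi_0)+\int_{\phi_0=0}\phi_F\,d\mu .$$

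Thus $-P\psi_F\ge h^2(F)/4+P\psi_F^2/14$. Whenever $\hat F_n$ belongs to a class $\mathcal F$, we obtain

$$h^2(\hat F_n)\le4Z(\mathcal F),\qquad Z(\mathcal F)=\sup_{F\in\mathcal F}\Big\{(P_n-P)\psi_F-\tfrac1{14}P\psi_F^2\Big\}.\tag{3.1}$$

The useful feature of $\psi$ is that it is constant on $[3,\infty)$.

## 4 Asymptotic Properties of NPMLE

Set

$$\ell_n=\begin{cases}1&\text{if }s\le3,\\ \log\log n&\text{if }s\ge4\text{ and }p\le3,\\ \log n&\text{if }p\ge4.\end{cases}$$

**Theorem 4.1.** *For every block structure with $d\ge2$,*

$$\sqrt{\frac{\ell_n}{n}}\ \lesssim\ \inf_{\tilde F}\sup_{F_0,G}\mathbb Eh^2(\tilde F)\ \le\ \sup_{F_0,G}\mathbb Eh^2(\hat F_n)\ \lesssim\ \sqrt{\frac{\ell_n}{n}}.$$

*The suprema are over all distributions and the infimum is over all estimators. The lower bound holds even for estimators that know $G$.*

The next theorem keeps only the condition on the censoring times.

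**Theorem 4.2.** *(a) If $\alpha=1$ and (S1) holds, then for every $F_0$,*

$$\mathbb Eh^2(\hat F_n)\lesssim n^{-d/(2d-1)}(\log n)^{3d+1}.$$

*(b) If $G$ is uniform on $[0,1]^p$, then*

$$\inf_{\tilde F}\sup_{F_0}\mathbb Eh^2(\tilde F)\gtrsim\begin{cases}n^{-d/(2d-1)}&\text{if }\alpha=1,\\ n^{-1/2}&\text{if }\alpha\ge2.\end{cases}$$

The third theorem keeps only the condition on the lifetimes.

**Theorem 4.3.** *If (S2) holds, then for every block structure and every $G$,*

$$\mathbb Eh^2(\hat F_n)\lesssim n^{-2/3}(\log n)^{3p+1}.$$

Let $F_D(c)=F\{x:x_j<c_{r(j)}\text{ for all }j\in D\}$. This is a sum of the kind appearing in (2.1), so $\int(F_D-F_{0,D})^2dG\le8h^2(F)$. This gives the following corollary.

**Corollary 4.1.** *Under their respective hypotheses, the upper bounds of Theorems 4.1–4.3 also hold for $\mathbb E\int(\hat F_{n,D}-F_{0,D})^2dG$, for every $D$.*

**Remarks**

(i) With one common inspection time, the exact worst-case Hellinger rate is $n^{-1/4}$ for every $d\ge2$. With separate inspection times, it is $n^{-1/4}$ for $d=2,3$ and $(\log n/n)^{1/4}$ for $d\ge4$. Two pairs of lifetimes, each pair inspected together, give $(\log\log n/n)^{1/4}$. In this last example the lower bound is proved with $G$ uniform.

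(ii) The exponent (1.1) is below $1/3$ for all $d\ge2$. Theorem 4.3 therefore improves Deng's Theorem 4.2 for every block structure, without (S1). For $\alpha=1$, Theorem 4.2 raises his exponent from $(d+1)/(4d+2)$ to $d/(4d-2)$, without (S2). When $(\alpha-1)(d-1)>2$, Theorem 4.1 improves his exponent without either condition.

(iii) By Theorem 4.2(b), the exponent $1/3$ of Gao and Wellner (2013) does not extend uniformly to all $F_0$ when $d\ge3$, even for uniform censoring. Under their stronger hypotheses, their power of $\log n$ is smaller than that in Theorem 4.3.

## 5 Concluding Remarks

Without density conditions, the NPMLE is minimax in Hellinger distance up to a constant, and the rate depends on the blocks only through $p$ and $s$. The lower bounds are worst-case statements: their least favourable distributions depend on $n$, and particular distributions may allow faster convergence. The powers of $\log n$ in Theorems 4.2 and 4.3 have not been optimized. We also make no claim that the bounds of Corollary 4.1 are optimal.

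## A Appendix

Suprema over distributions may be restricted to finitely supported ones with rational atoms and weights, by pointwise approximation. This settles measurability. Put $a_i=\phi_0(Y_i)$ and $L=(\log n)^{2p+1}$. Since $\mu$ has mass $2^d$,

$$\mathbb E\,\#\{i:a_i\le\tau\}\le2^dn\tau,\qquad \mathbb E\sum_ia_i^{-1}\le2^dn.\tag{A.1}$$

Let $\epsilon_i$ be independent random signs. We use offset symmetrization, as in Liang, Rakhlin and Sridharan (2015). For bounded functions $f$ and $q_f$,

$$\mathbb E\sup_f\{(P_n-P)f-(P_n+P)q_f\}\le\frac2n\,\mathbb E\sup_f\sum_i\{\epsilon_if(Y_i)-q_f(Y_i)\}.\tag{A.2}$$

To see this, replace $P$ by the empirical measure of a second sample, using Jensen's inequality, and exchange the two samples pairwise at random.

Take $f=\psi_F+\psi_F^2/28$ and $q_f=\psi_F^2/28$, so that $q_f\ge f^2/32$. Define

$$\zeta=\frac{\psi+\psi^2/28}{64},\qquad v_i(F)=\zeta\Big(\frac{\phi_F(Y_i)}{a_i}\Big),\qquad T(S,\mathcal F)=\sup_{F\in\mathcal F}\sum_{i\in S}\{\epsilon_iv_i(F)-2v_i(F)^2\}.$$

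Then (A.2) gives

$$\mathbb EZ(\mathcal F)\le\frac{128}n\,\mathbb ET(\{1,\dots,n\},\mathcal F).\tag{A.3}$$

The quantity $T$ is subadditive over disjoint sets $S$, and $T(S,\mathcal F)\le|S|/8$.

For a set $\mathcal V$ of vectors, let

$$W(\mathcal V)=\log\mathbb E_\epsilon\exp\sup_{v\in\mathcal V}\{\langle\epsilon,v\rangle-2\|v\|^2\}.$$

This is a Rademacher version of the logarithm of the Wills functional (Vitale, 1996). We write $W(S,\mathcal F)$ for its value on $\{(v_i(F))_{i\in S}:F\in\mathcal F\}$. It has the following elementary properties:

- $\mathbb E_\epsilon T(S,\mathcal F)\le W(S,\mathcal F)$.
- $W\le0$ for a single vector.
- $W$ is subadditive over disjoint sets of coordinates, by independence.
- $W(\bigcup_{k\le M}\mathcal V_k)\le\log M+\max_kW(\mathcal V_k)$.

We shall also count observations in boxes. For a fixed measurable set $\mathcal Y$, let $N(B)=\#\{i:Y_i\in\mathcal Y,\ C_i\in B\}$. Then

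$$\Xi=\sup_{\text{boxes }B}\{N(B)-2\mathbb EN(B)\}\ge0\quad\text{satisfies}\quad\mathbb E\,\Xi\lesssim\log n.\tag{A.4}$$

Indeed, let $\chi$ be the indicator of the event being counted, and apply (A.2) with $f=3\chi/2$ and $q_f=\chi/2$. The summand is $9(\epsilon v-2v^2)$ with $v=\chi/6$, and boxes cut out at most $(n+1)^{2p}$ subsets of the sample.

**Lemma A.1.** *Fix $0<\kappa<2$. Suppose that the Euclidean covering numbers of $\mathcal V$ satisfy $\log\mathcal N(\rho)\le(A/\rho)^\kappa$ for all $\rho>0$. Then $W(\mathcal V)\le K_\kappa A^{2\kappa/(2+\kappa)}$.*

*Proof.* Take a net of radius $\rho=A^{\kappa/(2+\kappa)}$. Its log cardinality is at most $\rho^2$. If $v$ is within $\rho$ of a net point $u$, then

$$\langle\epsilon,v\rangle-2\|v\|^2\le\langle\epsilon,u\rangle-\|u\|^2+2\rho^2+Z_u,\qquad Z_u=\sup_{v\in\mathcal V,\ \|v-u\|\le\rho}\langle\epsilon,v-u\rangle .$$

Dudley's entropy integral gives $\mathbb EZ_u\le K_\kappa\rho^2$. Since $Z_u$ is convex and $\rho$-Lipschitz in $\epsilon$, Talagrand's concentration inequality gives $\log\mathbb Ee^{2Z_u}\le2\mathbb EZ_u+K\rho^2$ (Ledoux, 2001). Also $\mathbb Ee^{2\langle\epsilon,u\rangle-2\|u\|^2}\le1$. Apply the Cauchy–Schwarz inequality and sum over the net. ∎

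Given $N$ points in $\mathbb R^3$, call the set of indices of the points in an octant $\{y:y\le z\}$ a *trace*. We use two known facts.

**(O1)** For $k\ge1$, at most $KNk^2$ traces have size at most $k$.

**(O2)** For $1\le\delta\le k\le2N$, a family of such traces whose pairwise symmetric differences exceed $\delta$ in size has at most $KNk^2/\delta^3$ members.

For halfspaces in $\mathbb R^3$, these are the bound of Clarkson and Shor (1989) and the shallow packing lemma of Dutta, Ezra and Ghosh (2016). They pass to octants as in Pach and Tardos (2013). Break ties and replace each coordinate by $4^{\text{rank}}$. An octant with corner $z$ on this scale then has the same trace as the halfspace $\sum_jy_j/z_j\le7/2$.

The next lemma uses the entropy method for partial colourings (see Matoušek, 1999), in the size-sensitive form of Ezra (2016). We need a bound with no factor $\log N$.

**Lemma A.2.** *For any $N$ points in $\mathbb R^3$, there is $\sigma\in\{-1,0,1\}^N$ with at least $N/10$ nonzero entries such that $\sigma(B)=\sum_{i\in B}\sigma_i$ satisfies $|\sigma(B)|\le K|B|^{2/5}$ for every trace $B$.*

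*Proof.* Let $\mathcal B_j$ consist of the traces with size in $(2^{j-1},2^j]$. Let $\mathcal A_j$ be a maximal $2^{3j/4}$-separated subfamily. By (O1) and (O2),

$$|\mathcal B_j|\le KN4^j,\qquad|\mathcal A_j|\le KN2^{-j/4}.$$

For $B\in\mathcal B_j$, choose $A\in\mathcal A_j$ with $|A\triangle B|\le2^{3j/4}$ and put $Z_B=\epsilon(B)-\epsilon(A)$. By Hoeffding's inequality, $|Z_B|>2^{2j/5}$ has probability at most $q_j=2\exp(-2^{j/20}/2)$.

For all $j\ge j_0$, record the numbers $\epsilon(A)$, $A\in\mathcal A_j$, and $Z_B1\{|Z_B|>2^{2j/5}\}$, $B\in\mathcal B_j$. The Shannon entropy of this record is at most

$$KN\sum_{j\ge j_0}j\,(2^{-j/4}+4^j\sqrt{q_j}),$$

which is below $N/5$ bits for a large absolute $j_0$. Hence some $2^{4N/5}$ sign vectors share a record. A Hamming ball of radius $N/10$ has at most $2^{N/2}$ elements, so two of these vectors differ in at least $N/10$ places.

Let $\sigma$ be half their difference. Then $\sigma(A)=0$ on $\mathcal A_j$ and $|\sigma(B)|\le2^{2j/5}$ on $\mathcal B_j$, for all $j\ge j_0$. The remaining traces have bounded size. ∎

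**Lemma A.3.** *Let $S$ consist of $N$ indices with $\Lambda_i=D$ and $a_i\asymp\tau$. Suppose that for each $F\in\mathcal F$ there is a positive measure $F'$ of mass at most $V\tau$ with $\phi_F(Y_i)=F'\{x:C_i\in B_D(x)\}$ for all $i\in S$. Then*

$$W(S,\mathcal F)\lesssim(LV)^{2/3}N^{1/3}.\tag{A.5}$$

*If $s\le3$, then also*

$$W(S,\mathcal F)\lesssim V^{8/15}N^{7/15}.\tag{A.6}$$

*Proof.* Choose $K\ge1$ with $3a_i\le K\tau$, and put $f_i=\phi_F(Y_i)/(K\tau)$. Then $f$ is a mixture of indicators of the boxes $B_D(x)$, with total weight at most $V$. Since $\zeta$ is constant on $[3,\infty)$, $v_i(F)$ is a Lipschitz function of $\min(f_i,1)$, with bounded constant. It therefore suffices to cover the class $\mathcal H$ of vectors $(\min(f_i,1))_{i\in S}$.

A set of indices is *$\eta$-shattered* if there are levels $t_i$ with the following property. For each subset, some member of $\mathcal H$ is at least $t_i+\eta$ on the subset and at most $t_i$ on the rest of the set. Necessarily $t_i<1$, so these inequalities also hold for the untruncated $f_i$. Let $\mathrm{fat}(\eta)$ be the largest size of such a set. Mendelson and Vershynin (2003, Theorem 1) proved that, for classes bounded by 1,

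$$\log\mathcal N(\eta\sqrt N)\le K\,\mathrm{fat}(\eta/K)\log(2/\eta),\qquad0<\eta<1.\tag{A.7}$$

Suppose that $k$ points are $\eta$-shattered. For $\sigma\in\{-1,0,1\}^k$, choose $f^+$ and $f^-$ that are high exactly on $\{\sigma=1\}$ and on $\{\sigma=-1\}$, respectively. Then

$$\eta\,\#\{i:\sigma_i\ne0\}\le\sum_i\sigma_i(f_i^+-f_i^-).\tag{A.8}$$

After coordinates are replaced by ranks, each point lies in $O(\log^pn)$ dyadic boxes, and each box is a disjoint union of $O(\log^pn)$ dyadic boxes. By Beck and Fiala (1981), a set system of degree $t$ has a $\pm1$ colouring of discrepancy below $2t$. Hence some $\sigma\in\{\pm1\}^k$ has sum $O(\log^{2p}n)$ in absolute value on every box. Now (A.8) gives $\mathrm{fat}(\eta)\lesssim V(\log n)^{2p}/\eta$.

By (A.7), $\log\mathcal N(\eta\sqrt N)\lesssim LV/\eta$ for $\eta\ge1/n$. For smaller $\eta$ the same bound follows from the volume estimate $N\log(3/\eta)$ if $V\ge1$. If $V<1$, apply that estimate to the cube $[0,V]^N$ when $\eta<V/n$, and for $V/n \le \eta < 1$ apply (A.7) to $\mathcal H/V$. Lemma A.1 with $\kappa=1$ proves (A.5).

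If $s\le3$, map $C_i$ to a point of $\mathbb R^3$ with one coordinate $\pm C_{i,r}$ for each constraint, padding with zeros. The boxes then become octants. Take $\sigma$ from Lemma A.2 for the $k$ shattered points, and let $\Sigma^\pm=\sum_if_i^\pm$. Hölder's inequality over the mixing measure gives

$$\Big|\sum_i\sigma_if_i^\pm\Big|\le KV^{3/5}(\Sigma^\pm)^{2/5}.$$

Since $f_i^+<1$ wherever $\sigma_i\neq1$,

$$\Sigma^+=\sum_i\sigma_if_i^++\sum_i(1-\sigma_i)f_i^+\le KV^{3/5}(\Sigma^+)^{2/5}+2k.$$

Thus $\Sigma^+\lesssim V+k$, and likewise $\Sigma^-\lesssim V+k$. Now (A.8) gives $\eta k\lesssim V^{3/5}(V+k)^{2/5}$, so $k\lesssim V\eta^{-5/3}$. By (A.7), $\log\mathcal N(\eta\sqrt N)\lesssim V\eta^{-7/4}$. Lemma A.1 with $\kappa=7/4$ and $A\asymp V^{4/7}\sqrt N$ proves (A.6). ∎

Next we use Maurey's sampling argument; see Li and Barron (2000) for its use with mixture likelihoods. No lower bound on the density is needed here.

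**Lemma A.4.** *Let $F^*$ be the empirical distribution of $m$ independent draws from $F$, and let $\mathbb E^*$ denote expectation over these draws. Then*

$$\epsilon_iv_i(F)-2v_i(F)^2\le\mathbb E^*\{\epsilon_iv_i(F^*)-2v_i(F^*)^2\}+\frac K{ma_i}.$$

*Proof.* The function $\Phi=\epsilon_i\zeta-2\zeta^2$ is bounded, has a Lipschitz derivative and is constant on $[3,\infty)$. Therefore

$$|\Phi(u')-\Phi(u)-\Phi'(u)(u'-u)|\le K\frac{(u'-u)^2}{1+u}.$$

For $u\le6$ this is Taylor's formula. For $u>6$ the left side vanishes unless $u'<3$, and then the fraction is bounded below. Take $u=\phi_F(Y_i)/a_i$ and $u'=\phi_{F^*}(Y_i)/a_i$. Then $\mathbb E^*u'=u$ and $\mathrm{Var}^*u'\le u/(ma_i)$. ∎

The last lemma is an information bound of the type used by Yang and Barron (1999). We write $I$ for mutual information and $H$ for binary entropy.

**Lemma A.5.** *Fix $G$, a set $D$, and a set $E$ with $w=G(E)>0$. Let $\theta_1,\dots,\theta_m$ be independent finite-valued variables. Let $F_j$ be a distribution determined by $\theta_j$, and put $F_0=m^{-1}\sum_{j=1}^mF_j$ and $g=m\phi_{F_0}(\cdot,D)$. Write $\|\cdot\|$ for the norm of $L_2(G(\cdot\mid E))$. Assume that:*

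1. *$\phi_{F_0}(c,\cdot)$ is nonrandom for almost every $c\notin E$, and $\mathbb Eg(c)\le1$ for almost every $c\in E$;*
2. *every random function $\hat g$ with $\mathbb E\|\hat g-g\|^2\le\eta$ satisfies $I(\theta;\hat g)>2^dnw/m$.*

*Then every estimator has Bayes risk $\mathbb Eh^2(\tilde F)\ge\eta^2w/(640m)$.*

*Proof.* Let $\bar\phi=\mathbb E\phi_{F_0}$. By independence, $\mathrm{Var}\,\phi_{F_0}\le\bar\phi/m$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence gives

$$I(\theta;Y_1,\dots,Y_n)\le n\int\frac{\mathrm{Var}\,\phi_{F_0}}{\bar\phi}\,d\mu\le\frac{2^dnw}m.$$

Put $\hat g=\min\{m\phi_{\tilde F}(\cdot,D),M\}$ with $M=20/\eta$. By assumption 2 and the data processing inequality, $\mathbb E\|\hat g-g\|^2>\eta$.

For $c\in E$, $g(c)$ is a sum of independent $[0,1]$-valued variables with total mean at most 1. Hence $\mathbb Eg(c)^3\le5$. Also

$$(\hat g-g)^2\le8M\big(\sqrt{m\phi_{\tilde F}(\cdot,D)}-\sqrt g\big)^2+2g^3/M.$$

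Thus $\eta<16Mm\,\mathbb Eh^2(\tilde F)/w+\eta/2$, which gives the claim. ∎

### The proof of Theorem 4.1

*A bound for all block structures.* The distributions $F^*$ of Lemma A.4 produce at most $(n+1)^{dm}$ vectors $v(F^*)$. With (A.1), this gives, for the class $\mathcal F$ of all distributions,

$$\mathbb ET(\{1,\dots,n\},\mathcal F)\le dm\log(n+1)+Kn/m.$$

Take $m\asymp\sqrt{n/\log n}$. By (A.3), $\mathbb EZ(\mathcal F)\lesssim\sqrt{\log n/n}$. With (3.1), this proves the upper bound for $p\ge4$.

It also localizes the estimator. Put

$$\delta_n=n^{-1/2}\log n,\qquad\mathcal F_n=\{F:h^2(F)<\delta_n\}.$$

Changing one observation changes $Z(\mathcal F)$ by at most $3/n$. The bounded differences inequality therefore gives $\Pr(\hat F_n\notin\mathcal F_n)\le1/n$. Since $h\le1$ and $Z(\mathcal F_n)\ge0$, we conclude from (3.1) and (A.3) that

$$n\,\mathbb Eh^2(\hat F_n)\le1+512\sum_D\mathbb ET(\{i:\Lambda_i=D\},\mathcal F_n).\tag{A.9}$$

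In each remaining upper bound we fix $D$ and estimate the corresponding term. The *level* $\tau$ is the set $\{i:\Lambda_i=D,\ \tau<a_i\le2\tau\}$. Its expected size is at most $2n\tau$.

*Upper bound for $s\le3$.* The indices with $a_i\le n^{-1/2}$ contribute $O(\sqrt n)$, by (A.1). For the level $\tau=2^kn^{-1/2}$, apply (A.6) with $V=1/\tau$. By Jensen's inequality its contribution is at most

$$K\tau^{-8/15}(n\tau)^{7/15}=K\sqrt n\,2^{-k/15}.$$

The sum over $k\ge0$ is $O(\sqrt n)$.

*Upper bound for $p\le3$.* Put $t=n^{-1/2}(\log n)^{14}$, so that $t\ge L^2n^{-1/2}$. By (A.5), the level $\tau=2^kt$ contributes at most $KL^{2/3}(n/\tau)^{1/3}\le K\sqrt n\,2^{-k/3}$. These terms sum to $O(\sqrt n)$.

It remains to treat $S=\{i:\Lambda_i=D,\ a_i\le t\}$. Let $N(B)$ count the indices in $S$ with $C_i\in B$, and put $E=\{c:\phi_0(c,D)\le t\}$. Then $\mathbb EN(B)\le nt\,G(B\cap E)$. For $F\in\mathcal F_n$, (2.1) and (A.4) give

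$$\int N(B_D(x))\,dF(x)\le2nt\int_E\phi_F(c,D)\,dG(c)+\Xi\le12nt^2+\Xi.\tag{A.10}$$

Regard the points $C_i$, $i\in S$, as points of $\mathbb R^3$, and build a balanced binary tree on their ranks in each coordinate. An interval of ranks is either a leaf or the union of a final segment of a node and an initial segment of its sibling. Hence every box cuts out a disjoint union of at most eight *pieces*. A piece is a nonempty set cut out by an octant, of any orientation, from a product of three nodes.

Each point lies in $O(\log^3n)$ such products. By (O1), there are $O(|S|k^2\log^3n)$ pieces of size at most $k$. Therefore

$$\Omega=\sum_{\text{pieces }R}|R|^{-4}\lesssim|S|\log^3n.$$

Let $z=(\log n)^{-17}$. For a finite multiset $\mathcal R$ of pieces, put $\pi(\mathcal R)=\sum_{R\in\mathcal R}\log(|R|^4/z)$. Then

$$\sum_{\mathcal R}e^{-\pi(\mathcal R)}=\prod_R(1-z|R|^{-4})^{-1}\le e^{2z\Omega}.$$

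Associate with $\mathcal R$ the vector $v_i=\zeta(\#\{R\in\mathcal R:i\in R\}/(ma_i))$, $i\in S$. Since $\mathbb E_\epsilon e^{\langle\epsilon,v\rangle-2\|v\|^2}\le1$,

$$\mathbb E_\epsilon\sup_{\mathcal R}\{\langle\epsilon,v\rangle-2\|v\|^2-\pi(\mathcal R)\}\le2z\Omega.$$

The boxes of the $m$ atoms of $F^*$ split into a multiset $\mathcal R^*$ whose associated vector is $v(F^*)$. By Jensen's inequality and (A.10), uniformly in $F\in\mathcal F_n$,

$$\mathbb E^*\pi(\mathcal R^*)\le8m\{\log(1/z)+4\log(1+12nt^2+\Xi)\}.$$

Now apply Lemma A.4 and take expectations. We have $z\,\mathbb E\Omega\lesssim\sqrt n$, $nt^2=(\log n)^{28}$ and $\mathbb E\Xi\lesssim\log n$. Hence

$$\mathbb ET(S,\mathcal F_n)\lesssim\sqrt n+m\log\log n+n/m.$$

The choice $m\asymp\sqrt{n/\log\log n}$ completes the upper bounds.

*Lower bounds.* We apply Lemma A.5 with $w=1$ and with point masses $F_j$. Let $m=2^q$ lie between $K\sqrt{n/\ell_n}$ and $2K\sqrt{n/\ell_n}$, with $K$ large. It suffices to show that $\mathbb E\|\hat g-g\|^2\le\eta$ forces $I(\theta;\hat g)\gtrsim m\ell_n$, for an absolute $\eta>0$.

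First observe that, apart from endpoints, a constraint $a<u<a'$ can be realized in either of two ways.

- In a block with $d_r\ge2$, take $c_r=u$. Give one coordinate of the block in $D$ the value $a$, and one outside $D$ the value $a'$.
- In two singleton blocks contained in $D$, take censoring times $u$ and $1-u$ and lifetimes $a$ and $1-a'$.

All unused lifetimes are set to 0 and included in $D$. Unused censoring times are independent and uniform. In this way $\lfloor s/2\rfloor$ interval constraints can be realized at once. We take the corresponding variables $u$ independent and uniform on $(0,1)$.

*(a) Intervals, for $s\ge2$.* Let a fair bit $\theta_j$ select the left or right half of $((j-1)/m,j/m)$. Then $g$ is the sum of the indicators of the selected halves. Estimate $\theta_j$ by the alternative nearer to $\hat g$ on the $j$th interval. Each mistake contributes at least $1/(4m)$ to $\|\hat g-g\|^2$. With $\eta=1/16$, the average error probability is at most $1/4$. Fano's inequality gives $I\ge m\{\log2-H(1/4)\}$.

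*(b) Rectangles, for $s\ge4$.* For $0\le i\le q$, enumerate the dyadic rectangles of size $2^{-i}\times2^{i-q}$ as $R_{1i},\dots,R_{mi}$. Let $\theta_j$ be uniform on $\{0,\dots,q\}$, and let the $j$th atom realize the lower left quarter of $R_{j\theta_j}$. Then $\mathbb Eg\le1$.

The normalized tensor Haar functions $e_{ji}$ of the $R_{ji}$ are orthonormal. A dyadic rectangle of area $1/(4m)$ has nonzero inner product with $e_{ji}$ only if it is a quarter of $R_{ji}$. Hence

$$\langle g,e_{ji}\rangle=\frac{1\{\theta_j=i\}}{4\sqrt m}.$$

Estimate $\theta_j$ by maximizing $\langle\hat g,e_{ji}\rangle$ over $i$. By Bessel's inequality, each mistake contributes at least $1/(32m)$. With $\eta=1/64$, Fano's inequality gives

$$I\ge m\{\tfrac12\log(q+1)-\log2\}\gtrsim m\log\log n.$$

*(c) Orthants, for $p\ge4$.* Now let $D=\{1,\dots,d\}$, and choose one lifetime from each of four blocks. Encode a rectangle $R=(a,a')\times(e,e')$ by the censoring times $(1-a,a',1-e,e')$. Encode a point $y$ of the unit square by the lifetimes $(1-y_1,y_1,1-y_2,y_2)$. The other censoring times are 1 and the other lifetimes are 0. Then $\Lambda=D$ exactly when $y\in R$.

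Let $G$ be uniform on the $mq$ dyadic rectangles of width $2^{i-q}$ and height $2^{-i}$, $1\le i\le q$. Place the $j$th atom at the centre of a square of the $m\times m$ grid, in column $j$. Its row is uniformly random, with binary digits $\theta_{j1},\dots,\theta_{jq}$. Then $g(R)$ counts the atoms in $R$, and $\mathbb Eg(R)=1$.

The digits $\theta_{j1},\dots,\theta_{j,i-1}$ determine a dyadic rectangle of width $2^{i-q}$ and height $2^{1-i}$ containing atom $j$. Call $(j,i)$ *isolated* if this rectangle contains no other atom. This event depends only on the first $i-1$ digits of all the atoms. For $i\ge2$ its probability is

$$(1-2^{1-i})^{2^i-1}\ge1/16.$$

Given $\hat g$ and those digits, guess $\theta_{ji}$ as follows. If $(j,i)$ is isolated, compare $\hat g$ on the lower and upper halves of its rectangle and choose the larger. Otherwise guess 0, which is wrong with probability $1/2$.

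On the two halves of an isolated rectangle, $g$ takes the values 0 and 1. Each mistake there contributes at least $1/2$ to $\sum_R(\hat g-g)^2(R)$, and different isolated pairs use different halves. The average error probability is therefore at most $1/2-1/64+2\eta$.

Take $\eta=1/256$. The chain rule over $i$, Fano's inequality and the concavity of $H$ give

$$I\ge mq\{\log2-H(1/2-1/128)\}\gtrsim m\log n.$$

This completes the proof. ∎

### The proof of Theorem 4.2

*(a)* Here $p=d$. Use (A.9) and fix $D$. Indices with $a_i\le1/n$ contribute $O(1)$, and $O(\log n)$ dyadic levels remain. Fix a level $\tau$, and put $t=n^{-1/(2d-1)}$. Choose a dyadic number $w$ with

$$w\le\max\{t,\tau^{1/(d-1)}\}<2w.$$

By (S1) and (A.4), a dyadic cube of side $u$ contains at most $Kn\tau u^d+\Xi$ points of this level. Almost surely no point lies on the boundary of a dyadic cube.

After reflecting the coordinates outside $D$, the function $f=\phi_F(\cdot,D)$ is increasing in each coordinate. We subdivide adaptively, in the manner of Gao and Wellner (2007). Call a dyadic cube *low* if $f\le6\tau$ at its top corner, *high* if $f>6\tau$ at its bottom corner, and *mixed* otherwise. Starting from the unit cube, split every mixed cube of side greater than $w$ into its $2^d$ children.

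Cubes of side $u$ form at most $du^{1-d}$ diagonal chains, and each chain contains at most one mixed cube. So the resulting tree has $O(u^{1-d})$ nodes of side $u$. The number of possible labelled trees is therefore at most $\exp(Kw^{1-d})$.

We bound $W$ over the distributions $F$ that produce a given tree. On a high leaf, the vector $v(F)$ does not depend on $F$, so $W\le0$.

On a low leaf, only the atoms whose boxes contain its top corner matter, and their mass is at most $6\tau$. Apply (A.5) with $V=6$. The low leaves contribute at most a constant times

$$L^{2/3}\sum_{u\ge w}u^{1-d}(n\tau u^d+\Xi)^{1/3}\lesssim L^{2/3}\{(n\tau)^{1/3}w^{1-2d/3}+w^{1-d}\Xi^{1/3}\},\tag{A.11}$$

where the sum is over dyadic $u$.

The mixed leaves together contain $N\lesssim n\tau w+w^{1-d}\Xi$ points. If $\tau\le t^{d-1}$, then $w\asymp t$, and the bound $W\le N/8$ gives $O(t^{1-d}(1+\Xi))$. Otherwise $1/\tau\asymp w^{1-d}$. In that case (A.5), applied to their union with $V=1/\tau$, again gives the right side of (A.11).

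In both cases $\tau\lesssim w^{d-1}$ and $w\gtrsim t$. Hence

$$(n\tau)^{1/3}w^{1-2d/3}\lesssim(nw^{2-d})^{1/3}\lesssim(nt^{2-d})^{1/3}=t^{1-d}.$$

Add the logarithm of the number of trees, take expectations and sum over the levels. This gives

$$n\,\mathbb Eh^2(\hat F_n)\lesssim t^{1-d}L^{2/3}(\log n)^{4/3}\le n^{(d-1)/(2d-1)}(\log n)^{3d+1}.$$

*(b)* For $\alpha\ge2$, construction (a) in the proof of Theorem 4.1 can be carried out within one block, so that $G$ is uniform. With $m\asymp\sqrt n$ it gives the bound $n^{-1/2}$.

Let $\alpha=1$ and $D=\{1,\dots,d\}$. Divide $[0,1]^d$ into $k^d$ equal cubes. Select $m\asymp k^{d-1}$ of them whose indices have the same sum, and let $E$ be their union. A fair bit $\theta_j$ determines whether $F_j$ is uniform on the even or on the odd vertices of the $j$th cube.

These two distributions have the same $(d-1)$-dimensional marginals. Thus $\phi_{F_0}$ is nonrandom almost everywhere outside $E$. Inside the $j$th cube, no vertex of another selected cube lies below $c$ in every coordinate. So $g$ equals $2^{1-d}$ or $0$ there, according to $\theta_j$.

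As in construction (a), $\mathbb E\|\hat g-g\|^2\le4^{1-d}/16$ forces $I\gtrsim m$. Here $G(E)=mk^{-d}$, so Lemma A.5 applies once $k^{2d-1}\ge Kn$. It gives a Bayes risk of order at least $k^{-d}\asymp n^{-d/(2d-1)}$. ∎

### The proof of Theorem 4.3

Use (A.9) and fix $D$. Put $\alpha_r=|D\cap D_r|$. By (S2),

$$\phi_0(c,D)\asymp\prod_rc_r^{\alpha_r}(1-c_r)^{d_r-\alpha_r}.$$

It suffices to treat $c\in[0,1/2]^p$. The other subcubes follow by reflecting blocks, which replaces $D$ by another set and exchanges strict and weak inequalities. Neither change affects the argument.

If $\alpha_r\ge1$, divide the $r$th axis into intervals $(2^{-k-1},2^{-k}]$, and put $\tau_r=2^{-k\alpha_r}$ on the $k$th one. If $\alpha_r=0$, leave the axis undivided and put $\tau_r=1$. On each resulting box $R$, we have $\phi_0(c,D)\asymp\tau=\prod_r\tau_r$. By (A.1), the boxes with $\tau<n^{-2/3}$ contribute $O(n^{1/3})$ in total. There are $O(\log^pn)$ other boxes. Fix one of them.

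Let $E\subset R$ have mass $w=G(E)$ with $\tau w\ge n^{-2/3}$. Start with $E_1=E_2=E$, and process the coordinates in turn. At coordinate $r$, compare the medians of $c_r$ under $G$ restricted to $E_1$ and to $E_2$. In the set with the smaller median, keep the points at or below its median. In the other set, keep the points at or above its median. Equal medians are ordered arbitrarily.

At the end, both sets have mass at least $2^{-p}w$. In each coordinate, one of them lies weakly below the other. The coordinates thus fall into two groups, and one group $J$ has $\prod_{r\in J}\tau_r\le\tau^{1/2}$. Name the two sets $E'$ and $E''$ so that, for suitable thresholds $z_r$,

$$c_r\le z_r\le c''_r\qquad(c\in E',\ c''\in E'',\ r\in J).$$

Define

$$O(c)=\{x:x_j<c_{r(j)}\text{ for all }j\in D\text{ with }r(j)\in J\}.$$

The function $F(O(c))$ is a sum of the kind appearing in (2.1). By (S2), $F_0(O(c))\le b\tau^{1/2}$ on $R$. Since $O(z)\subset O(c'')$ for $c''\in E''$, applying (2.1) on $E''$ gives

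$$F(O(z))\le2b\tau^{1/2}+2^{p+2}\delta_n/w\qquad(F\in\mathcal F_n).$$

On $E'$, only the restriction of $F$ to $O(z)$ contributes to $\phi_F(\cdot,D)$. So (A.5) applies to the observations with $\Lambda_i=D$ and $C_i\in E'$, with

$$V\lesssim\tau^{-1/2}+\frac{\delta_n}{\tau w}.$$

The expected number of these observations is $O(n\tau w)$. Their contribution is therefore at most a constant times

$$L^{2/3}n^{1/3}\{w^{1/3}+\delta_n^{2/3}(\tau w)^{-1/3}\}\lesssim L^{2/3}n^{1/3}.$$

The last step uses $\delta_n^{2/3}(\tau w)^{-1/3}\le n^{-1/9}(\log n)^{2/3}$.

Begin with $E=R$, remove $E'$, and repeat. All these sets depend only on $G$, not on the sample or on $F$. Each step multiplies $w$ by at most $1-2^{-p}$. After $O(\log n)$ steps we have $\tau w<n^{-2/3}$, and the remainder contributes $O(n^{1/3})$. Summing over steps and boxes,

$$n\,\mathbb Eh^2(\hat F_n)\lesssim n^{1/3}L^{2/3}(\log n)^{p+1}\le n^{1/3}(\log n)^{3p+1}.\qquad∎$$
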